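\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{paralist}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Rp}{\mathbb{R}_+}
\parskip\smallskipamount

\title{The value of foresight in the scheduling of\\ coupled energy stores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Energy stores with separate rate constraints can be discharged so as
  to minimise unserved energy with no knowledge of future demand.  This
  can fail when the stores share a network or incur losses.  For
  arbitrary convex operating constraints we determine exactly what can
  be guaranteed without foresight, and construct a policy attaining the
  guarantee.  For any number of stores subject to any packing
  constraints, this policy serves, on every demand path, at least
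  $85\%$ of the energy which could be served with perfect foresight; no
  figure above $\sqrt3/2\approx86.6\%$ is possible.  If the rate limits
  are multiplied by~$e$, with no additional stored energy, the loss
  disappears, and the factor~$e$ is best possible.  We also give a
  sharp logarithmic guarantee for general convex constraints.
\end{abstract}

\section{Introduction}
\label{sec:intro}

An electricity system which relies on storage to cover shortfalls in
generation has to decide which stores to draw on before it knows how
deep or how long a shortfall will be.  Any assessment of the
contribution of storage to security of supply therefore depends on how
much is lost by taking these decisions in real time.

Cruise and Zachary~\cite[Theorem~2]{CZ} show that nothing is lost when
each store is limited only by its own rate and capacity, and there is
no recharging during the shortfall.  The greedy \emph{longest residual
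time first} (LRTF) policy then minimises unserved energy on every
demand path, and so minimises \emph{expected energy unserved} (EEU)
whatever the distribution of demand.  The same result was obtained by
Evans \emph{et al.}~\cite{ETA}, who list network constraints as a
subject for further work.  Such constraints change the problem.  The
flow on a transmission line is a weighted sum of the outputs of the
stores, and the combination of outputs giving the greatest power now
may exhaust a store which is needed later.  Even with two stores there
may then be no policy which is optimal on every path.

Later work has treated cross-charging and recharging, see
\cite{ZTECA,Z}, and Evans and Tindemans~\cite{ET} adapt the LRTF rule
to transfer limits by solving a quadratic programme at each step.
Angeli \emph{et al.}~\cite{ADS} show that foresight matters when stores
are only partly available, and Li \emph{et al.}~\cite{LSPV} study its
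effect on procurement costs.  For general packing constraints, the best
applicable guarantee of which we are aware comes from online
allocation~\cite{DHKMY}.  There the feasible set may change at every
step, and, for small steps, one obtains the fraction
$1-1/e\approx0.632$ of the optimum.

The present paper extends the theorem of~\cite{CZ}, in quantitative
form, to all convex operating constraints.  Section~\ref{sec:model}
gives the model.  In Section~\ref{sec:plans} we show how any fixed plan
for discharging the stores can be converted into a policy which
responds to arbitrary demand.  In Section~\ref{sec:eeu} we deduce that
the best guarantee available without foresight is the value of a single
deterministic convex programme.  Section~\ref{sec:packing} contains the
main result, Theorem~\ref{thm:main}: under packing constraints the
fraction $0.85$ can always be guaranteed, while in general no fraction
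above $\sqrt3/2$ can be.  We do not close the gap between these two
figures.  We do determine exactly the increase in rate limits which
compensates for the lack of foresight.  Section~\ref{sec:general} gives
a sharp guarantee for general convex constraints, and
Section~\ref{sec:examples} contains a numerical example and the
constructions showing the limits of these results.

\section{Model}
\label{sec:model}

The model has two parts:
\begin{compactenum}[(a)]
\item a nonnegative integrable \emph{demand process}
  $(d(t),\,t\in[0,T])$, which may be random;
\item a \emph{system} $\Sigma=(K,E)$ of $n$ stores, where
  $E=(E_1,\dots,E_n)$ lists their strictly positive initial energies,
  and the \emph{operating region} $K\subset\Rp^n\times\Rp$ is compact
  and convex and contains~$0$.
\end{compactenum}
A point $(r,p)\in K$ means that power~$p$ can be delivered by drawing
on each store~$i$ at rate~$r_i$.  We assume that $p\le\sum_ir_i$
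on~$K$, and that the largest value~$\bar P$ of~$p$ on~$K$ is positive.
Vector inequalities are componentwise, and $c\Sigma=(cK,cE)$.

A \emph{schedule} for the demand~$d$ is a measurable function
$(r,p)\colon[0,T]\to K$ with
\begin{displaymath}
  \int_0^T r(t)\,dt\le E,\qquad p(t)\le d(t)\quad\text{for almost all }t.
\end{displaymath}
By time~$t$ it serves energy $\int_0^tp$ and leaves unserved
$\int_0^t(d-p)$.  Let $M_t(d)$ be the supremum of $\int_0^tp$ over all
schedules; this is what can be served with perfect foresight.  A
\emph{policy} is a measurable rule assigning a schedule to each demand
path in such a way that, for each~$t$, the schedule on $[0,t]$ depends
only on the demand on $[0,t]$.  Thus a policy never uses foresight.  We
write $A_t(d)$ for the energy it serves by time~$t$.

We call $\Sigma$ a \emph{packing system}, and denote it also by
$(N,E)$, if
\begin{displaymath}
  K=\Bigl\{\Bigl(r,\sum_ir_i\Bigr)\colon r\in N\Bigr\},
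\end{displaymath}
where $N$ is compact, convex and such that $0\le r'\le r\in N$ implies
$r'\in N$.  The model of~\cite{CZ} is the case $N=\prod_i[0,P_i]$.  One
may add any number of constraints $\sum_iH_{li}r_i\le C_l$ with
$H_{li}\ge0$.  These describe shared converters and connections, and
also line limits under linearised power flow when no credit is taken
for counterflows.  A general region~$K$ allows in addition for
counterflows and for convex losses.  Throughout, as in~\cite{CZ},
demand is a single quantity and the stores are not recharged.

\section{Storage profiles and plans}
\label{sec:plans}

For $t\ge0$ define
\begin{equation}
  \label{eq:phi}
  \phi(t)=\max\{tp\colon (r,p)\in K,\ tr\le E\}.
\end{equation}
Since $K$ is convex and contains~$0$, the function~$\phi$ is concave
and nondecreasing.  It is bounded by $\sum_iE_i$, and equals $\bar Pt$
for small~$t$.  Averaging a schedule over any measurable set of
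times~$J$, of length~$|J|$, shows that
\begin{equation}
  \label{eq:J}
  \int_Jp(t)\,dt\le\phi(|J|).
\end{equation}
The right derivative~$s$ of~$\phi$ generalises the \emph{storage
profile} of~\cite{CZ}.  For $t>0$ let $z^t=(r^t,\phi(t)/t)$ be the
maximiser of least norm in~\eqref{eq:phi}.  It is a Borel function
of~$t$, since the set of maximisers is compact and convex and has
closed graph.

A \emph{plan} is a measurable function $(r,p)\colon[0,\infty)\to K$
with $\int_0^\infty r\le E$.  It makes no reference to demand.  The
next result regards a plan as a stock of operating points, each
available for a limited time, and uses up this stock in whatever
mixture the demand calls for.  The construction adapts the \emph{shadow}
of one measure in another, due to Beiglb\"ock and Juillet~\cite{BJ},
and its description by convex hulls in~\cite{BHN,BDN}.  For separate
stores the resulting formula is that of~\cite{ETA}; see also
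\cite[Theorem~2.1]{ZTECA}.

\begin{theorem}
  \label{thm:plan}
  For every plan $(r,p)$ there is a policy such that, for all demand
  paths~$d$ and all $t\in[0,T]$,
  \begin{equation}
    \label{eq:served}
    A_t(d)=\min_{y\ge0}\biggl\{\int_0^\infty(p(u)-y)^+\,du
    +\int_0^t\min(d(u),y)\,du\biggr\}.
  \end{equation}
\end{theorem}

\begin{proof}
  Let $\mathcal C$ be the set of continuous concave functions on
  $[0,\infty)$ which vanish at~$0$ and are constant on
  $[\bar P,\infty)$.  Each $H\in\mathcal C$ has a unique representation
  $H(y)=\int\min(v,y)\,\nu_H(dv)$ with $\nu_H$ a measure on
  $(0,\bar P]$, given by $\nu_H((y,\infty))=H'(y+)$.  The map
  $H\mapsto\nu_H$ is additive.  Put
  \begin{displaymath}
    F(y)=\int_0^\infty\min(p(u),y)\,du,\qquad
    D_t(y)=\int_0^t\min(d(u),y)\,du.
  \end{displaymath}
  Then $F\in\mathcal C$, and $\nu_F(B)$ is the length of time for which
  $p(u)\in B$.  Let $\bar z(v)$ be the mean operating point of the plan
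  given that $p=v$, that is, the density with respect to~$\nu_F$ of
  $B\mapsto\int_{\{p\in B\}}(r,p)\,du$.  For $\nu_F$-almost all~$v$, the
  point $\bar z(v)$ lies in~$K$ and has last coordinate~$v$.

  Let $R_t$ be the least concave majorant on $[0,\infty)$ of
  $Y_t=F-D_t$.  It is bounded below, and so is nondecreasing, and
  $0\le R_t\le F=R_0$.  Since $Y_t$ is nonincreasing beyond~$\bar P$,
  we have $R_t=\max Y_t$ on $[\bar P,\infty)$.  Hence
  $R_t\in\mathcal C$.

  Fix $t'<t$, and put $H=R_{t'}-R_t$ and $G=D_t-D_{t'}$.  We claim that
  \begin{equation}
    \label{eq:claim}
    0\le H\le G,\qquad H\in\mathcal C.
  \end{equation}
  The inequalities hold because $Y_t\le Y_{t'}$ and because $R_t+G$ is
  a concave majorant of~$Y_{t'}$.  Now take $y>0$.  If
  $R_t(y)=Y_t(y)$, then $H(y)\ge Y_{t'}(y)-Y_t(y)=G(y)$, so that a
  supporting line of the concave function~$G$ at~$y$ also touches~$H$
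  from above.  If $R_t(y)>Y_t(y)$, then $R_t$ is affine near~$y$, so
  that $H$ is concave near~$y$.  In both cases $H$ is touched from
  above, locally at~$y$, by a line.  A continuous function with this
  property is concave: otherwise its difference from some chord has a
  negative minimum, and the property fails at the leftmost minimiser.
  This proves~\eqref{eq:claim}.

  Define $X(t)=\int\bar z\,d\nu_{F-R_t}$.  Since
  $\nu_{F-R_t}=\nu_F-\nu_{R_t}\le\nu_F$, the first $n$ coordinates of
  $X(t)$ are bounded by~$E$.  Further
  $X(t)-X(t')=\int\bar z\,d\nu_H$.  By~\eqref{eq:claim} the total mass
  of~$\nu_H$ is $H'(0+)\le t-t'$, and so
  \begin{displaymath}
    X(t)-X(t')\in(t-t')K.
  \end{displaymath}
  The last coordinate of this increment is
  $H(\bar P)\le G(\bar P)\le\int_{t'}^td$.  Thus $X$ is Lipschitz and
  its derivative is a schedule.  The value $X(t)$ depends only on the
  demand up to time~$t$, and does so measurably, since each $R_t(y)$ is
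  continuous in $d\in L^1$.  We therefore have a policy.  By time~$t$
  it serves $F(\bar P)-\max Y_t$, which is~\eqref{eq:served}.
\end{proof}

\section{Minimisation of EEU without foresight}
\label{sec:eeu}

We now compare a system~$\Sigma$ operated without foresight with a
system~$\hat\Sigma$, possibly the same one, operated with perfect
foresight.  Quantities belonging to the latter carry a hat.  When
$\rho=1$, statement~(a) below says that the unserved energy
of~$\Sigma$ never exceeds the minimum possible for~$\hat\Sigma$ by more
than~$\delta$, and statement~(b) says the same of EEU.

\begin{theorem}
  \label{thm:exact}
  Let $0<\rho\le1$ and $\delta\ge0$.  The following are equivalent.
  \begin{compactenum}[(a)]
  \item Some policy for~$\Sigma$ satisfies
    $A_t(d)\ge\rho\hat M_t(d)-\delta$ for all~$d$ and all $t\in[0,T]$.
  \item For every stochastic demand process some policy for~$\Sigma$,
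    which may depend on the distribution of that process, satisfies
    $\E A_T(d)\ge\rho\,\E\hat M_T(d)-\delta$.
  \item Some plan for~$\Sigma$ satisfies
    $\int_0^tp\ge\rho\hat\phi(t)-\delta$ for all $t\in[0,T]$.
  \item Some plan for~$\Sigma$ satisfies
    $\int_0^\infty(p-y)^+\ge\rho\hat\phi(t)-yt-\delta$ for all $y>0$
    and $t\in[0,T]$.
  \end{compactenum}
  For any plan as in (c) or~(d), the policy of Theorem~\ref{thm:plan}
  satisfies~(a).
\end{theorem}

\begin{proof}
  It is immediate that (a) implies~(b), and that a plan satisfying~(c)
  satisfies~(d).

  Suppose that (d) holds.  Take any schedule $(\hat r,\hat p)$
  of~$\hat\Sigma$ for the demand~$d$, fix $y>0$, and put
  $J=\{u\le t\colon\rho\hat p(u)>y\}$.  By~\eqref{eq:J}, and since
  $\rho\hat p\le d$,
  \begin{align*}
    \rho\int_0^t\hat p
    &=\int_J(\rho\hat p-y)+\int_0^t\min(\rho\hat p,y)\\
    &\le\rho\hat\phi(|J|)-y|J|+\int_0^t\min(d,y)
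    \le\delta+\int_0^\infty(p-y)^++\int_0^t\min(d,y).
  \end{align*}
  Taking the infimum over $y>0$ and using~\eqref{eq:served} gives~(a).

  Finally suppose that (c) fails.  Let $\mathcal V\subset C[0,T]$
  consist of the functions $V(t)=\int_0^tp$ arising from plans.  These
  are the last coordinates of those functions~$X$ with $X(0)=0$ and
  $X(t)-X(t')\in(t-t')K$ for $t'<t$ whose first $n$ coordinates are
  bounded by~$E$.  Hence $\mathcal V$ is convex and, by the
  Arzel\`a--Ascoli theorem, compact.  It is disjoint from the closed
  convex set $\{g\colon g\ge\rho\hat\phi-\delta\}$.  A functional
  strictly separating the two is bounded below on the latter set, and
  so is positive.  There is therefore a random time $\tau\in[0,T]$ with
  \begin{displaymath}
    \E V(\tau)<\rho\,\E\hat\phi(\tau)-\delta
    \qquad\text{for all }V\in\mathcal V.
  \end{displaymath}
  Let the demand equal a constant~$L$ until time~$\tau$ and be zero
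  afterwards, where $L$ exceeds the maximum power of~$\hat\Sigma$.
  Then $\hat M_T(d)=\hat\phi(\tau)$.  Until time~$\tau$ any policy acts
  as it would if the demand were always~$L$, so that $A_T(d)=V(\tau)$
  for a fixed $V\in\mathcal V$.  Thus (b) fails.
\end{proof}

In particular, the largest fraction of~$M_t(d)$ which can be guaranteed
without foresight is exactly
\begin{equation}
  \label{eq:rho}
  \rho^*(\Sigma)=\max_{\text{plans}}\ \inf_{0<t\le T}\
  \frac{1}{\phi(t)}\int_0^tp(u)\,du,
\end{equation}
and the smallest excess of unserved energy which can be guaranteed is
exactly the minimum over plans of
$\max_{t\le T}\bigl(\phi(t)-\int_0^tp\bigr)$.  Since $\mathcal V$ is
convex, randomised policies do no better.

\begin{remark}
  In the model of~\cite{CZ} we have $\phi(t)=\sum_i\min(E_i,P_it)$, and
  the plan which runs each store at full rate until it is empty has
  $\int_0^tp=\phi(t)$ for all~$t$.  Hence $\rho^*=1$, and we recover the
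  conclusion of~\cite[Theorem~2]{CZ} that one policy minimises EEU in
  every environment.
\end{remark}

\begin{remark}
  \label{rem:scale}
  The plans of $c\Sigma$ are $c$ times those of~$\Sigma$.  By
  condition~(c), $1/\rho^*(\Sigma)$ is therefore also the least~$c$ for
  which $c\Sigma$ without foresight can always leave as little energy
  unserved as $\Sigma$ with foresight.
\end{remark}

\begin{remark}
  If $K$ is a polytope then $\phi$ has finitely many linear pieces.  A
  plan may be replaced by its average on each piece, and
  \eqref{eq:rho} becomes a finite linear programme.
\end{remark}

\section{Guarantees under packing constraints}
\label{sec:packing}

For packing systems we obtain guarantees which do not depend on the
number of stores, the number of constraints, or the length of the
shortfall.

The vector $x^t=tr^t$ is the best use of the stores if the shortfall is
known to last for time~$t$.  It satisfies $x^t\le E$ and
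$\sum_ix^t_i=\phi(t)$.  Our plans pass through the rates~$r^t$ for
increasing~$t$, and switch off each store when it becomes empty, which
packing constraints permit.  We use the following observation.
\begin{quote}
  $(*)$ Suppose that the amounts requested from the stores by some time
  dominate $\int x^t\,\pi(dt)$ for a probability measure~$\pi$.  Since
  this average is at most~$E$, the amounts actually supplied also
  dominate it.  The energy delivered is then at least
  $\int\phi(t)\,\pi(dt)$.
\end{quote}
What has to be chosen is the speed at which $t$ increases.  In the next
proof this is governed jointly by the growth of~$t$ and the decay of
the storage profile~$s(t)$.

\begin{theorem}
  \label{thm:main}
  Every packing system has a policy such that
  \begin{displaymath}
    A_t(d)\ge0.85\,M_t(d)\qquad\text{for all $d$ and all }t\in[0,T].
  \end{displaymath}
  The constant $0.85$ cannot be replaced by any number greater than
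  $\sqrt3/2$.
\end{theorem}

\begin{proof}
  The second assertion is proved in Example~\ref{ex:sqrt}.  For the
  first, put $\rho=0.85$.  We construct a plan such that
  \begin{equation}
    \label{eq:goal}
    \int_0^\infty(p(u)-y)^+\,du\ge\int_0^\infty(\rho s(u)-y)^+\,du,
    \qquad y>0.
  \end{equation}
  The right side is at least $\rho\phi(t)-yt$ for every~$t$, so that
  condition~(d) of Theorem~\ref{thm:exact} then holds.

  \emph{The plan.}  For $u>0$ define
  \begin{displaymath}
    \mu(u)=\tfrac16\log u-\tfrac23\log s(u),
  \end{displaymath}
  with $\mu(u)=\infty$ if $s(u)=0$.  This function is nondecreasing,
  tends to $-\infty$ as $u\to0$, and is at least
  $\frac16\log u-\frac23\log\bar P$.  For each real~$m$, the set
  $\{u\colon\mu(u)<m\}$ is therefore an interval starting at~$0$, of
  length $\tau(m)\in(0,\infty)$.  As $m$ runs through the real line,
  request the rates $r^{\tau(m)}$ for a time $\tau(m)\,dm$, so that the
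  amounts requested are $x^{\tau(m)}\,dm$.

  Write $W_m(u)=(m-\mu(u))^+$.  By Fubini's theorem the value~$m$ is
  reached at the finite time
  \begin{displaymath}
    \int_{-\infty}^m\tau(m')\,dm'=\int_0^\infty W_m(u)\,du,
  \end{displaymath}
  and by~$(*)$ the energy delivered by then is at least
  \begin{displaymath}
    \int_{m-1}^m\phi(\tau(m'))\,dm'
    =\int_0^\infty s(u)\min(1,W_m(u))\,du.
  \end{displaymath}
  Hence, for all~$m$ and~$y$,
  \begin{equation}
    \label{eq:lag}
    \int_0^\infty(p-y)^+\ge
    \int_0^\infty\bigl\{s(u)\min(1,W_m(u))-yW_m(u)\bigr\}\,du.
  \end{equation}

  \emph{Reduction to a pointwise estimate.}  Fix $y>0$.  We may assume
  that $\rho\bar P>y$, since otherwise \eqref{eq:goal} is trivial.
  Then $u_0=\sup\{u\colon\rho s(u)>y\}$ is positive and finite.  Choose
  \begin{displaymath}
    m=\tfrac14+\tfrac16\log u_0-\tfrac23\log y,
  \end{displaymath}
  and substitute $u=u_0e^{-v}$ and $\sigma(v)=s(u)/y$.
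  By~\eqref{eq:lag}, the left side of~\eqref{eq:goal} minus the right
  side is at least
  \begin{equation}
    \label{eq:hint}
    yu_0\int_{-\infty}^\infty h(\sigma(v),v)\,e^{-v}\,dv,
  \end{equation}
  where
  \begin{displaymath}
    h(\sigma,v)=\sigma\min(1,W)-W-(\rho\sigma-1)^+,\qquad
    W=\bigl(\tfrac14+\tfrac v6+\tfrac23\log\sigma\bigr)^+,
  \end{displaymath}
  and $W=0$ if $\sigma=0$.  We have $\sigma(v)\le1/\rho$ for $v<0$, and
  $\sigma(v)>1/\rho$ for $v>0$.  We show that these facts alone make
  \eqref{eq:hint} positive.

  \emph{The range $v<0$.}  Here $W<1$, and so $h=(\sigma-1)W$.  Put
  $w=\frac14+\frac v6$.  If $h<0$ then $\sigma<1$ and $w>0$, and the
  inequality $\log\sigma\le\sigma-1$ gives
  \begin{displaymath}
    -h\le(1-\sigma)\bigl(w-\tfrac23(1-\sigma)\bigr)\le\tfrac38w^2.
  \end{displaymath}
  The contribution of this range to the integral in~\eqref{eq:hint} is
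  thus at least
  \begin{equation}
    \label{eq:neg}
    -\frac1{96}\int_{-3/2}^0\bigl(v+\tfrac32\bigr)^2e^{-v}\,dv
    =-\frac{2e^{3/2}-29/4}{96}>-0.0179.
  \end{equation}

  \emph{The range $v\ge0$.}  Fix any $\sigma>1/\rho$.  Then $W>0$, and
  $h=\min(h_1,h_2)$, where
  \begin{displaymath}
    h_1=0.15+(\sigma-1)(W-0.85),\qquad h_2=0.15\,\sigma+1-W.
  \end{displaymath}
  Put $k=v/6-0.6$ and $q=\sigma+1$.  Using
  $\log\sigma\ge2(\sigma-1)/(\sigma+1)$, and then the inequality of
  arithmetic and geometric means, we obtain
  \begin{align*}
    h_1&\ge0.15+k(q-2)+\frac{4(q-2)^2}{3q}
    =0.15-2k-\frac{16}3+\Bigl(k+\frac43\Bigr)q+\frac{16}{3q}\\
    &\ge\frac43\sqrt{2v+8.8}-\frac v3-\frac{239}{60}.
  \end{align*}
  The function $h_2$ is least at $\sigma=40/9$, so that
  \begin{displaymath}
    h_2\ge\frac{17}{12}-\frac23\log\frac{40}9-\frac v6>0.4222-\frac v6.
  \end{displaymath}
  These two bounds give $h(\sigma,v)\ge\ell(v)$ at the following five
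  points:
  \begin{displaymath}
    \begin{array}{c|ccccc}
      v&0&0.5&1&1.5&1.85\\\hline
      \ell(v)&-0.0281&0.0239&0.0651&0.0968&0.1138
    \end{array}
  \end{displaymath}
  Extend $\ell$ linearly between these points, and with slope $-1/6$
  beyond the last.  For fixed~$\sigma$, both $h_1$ and $h_2$ are affine
  in~$v$ with slope at least $-1/6$.  Hence $h$ is concave in~$v$ with
  slope at least $-1/6$, and so $h(\sigma,v)\ge\ell(v)$ for all
  $v\ge0$.  Integrating by parts,
  \begin{align*}
    \int_0^\infty\ell(v)e^{-v}\,dv
    &=-0.0281+0.104\,(1-e^{-0.5})+0.0824\,(e^{-0.5}-e^{-1})\\
    &\quad+0.0634\,(e^{-1}-e^{-1.5})
      +\tfrac{17}{350}(e^{-1.5}-e^{-1.85})-\tfrac16e^{-1.85}\\
    &>-0.0281+0.0409+0.0196+0.0091+0.0031-0.0263\\
    &=0.0183.
  \end{align*}
  Together with~\eqref{eq:neg} this shows that \eqref{eq:hint} is
  positive, and \eqref{eq:goal} follows.
\end{proof}

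By Remark~\ref{rem:scale}, the theorem is also a statement about EEU.
If all rate limits and capacities are increased by $17.7\%$, then a
single policy achieves, for every distribution of demand, an EEU no
greater than that of the original system with perfect foresight.  An
increase of $15.4\%$ is not always enough.

One may instead increase the rate limits alone.  Here the answer is
exact.  The plan used is the geometric search familiar from randomised
online bidding, where the constant~$e$ also arises~\cite{CKNY}.

\begin{theorem}
  \label{thm:e}
  For every packing system $(N,E)$ there is a policy for $(eN,E)$
  which, for all~$d$ and~$t$, leaves no more energy unserved by
  time~$t$ than any schedule for $(N,E)$.  The factor~$e$ cannot be
  reduced.
\end{theorem}

\begin{proof}
  At time~$u$ request the rates $x^{eu}/u=e\,r^{eu}\in eN$.  The
  measure $du/u$ has mass~$1$ on $[t/e,t]$.  By~$(*)$ the energy
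  delivered by time~$t$ is at least
  $\int_{t/e}^t\phi(eu)\,du/u\ge\phi(t)$, and Theorem~\ref{thm:exact}
  applies with $\rho=1$ and $\delta=0$.  The last assertion is proved
  in Example~\ref{ex:e}.
\end{proof}

\begin{remark}
  A plan which is nearly optimal for all durations at once is an
  analogue of an approximate \emph{earliest arrival flow}.
  Approximation in value and approximation in time, which correspond to
  Theorems~\ref{thm:main} and~\ref{thm:e}, are studied by Gro\ss{}
  \emph{et al.}~\cite{GKSS} for the different problem of flows over
  time with several sinks.  There the best general guarantee in value
  is~$1/2$.
\end{remark}

\section{Guarantees under general convex constraints}
\label{sec:general}

When there are losses, or when the output of one store depends on a
counterflow from another, the observation~$(*)$ is not available, and
no constant fraction can be guaranteed.  Let
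$t_0=\max\{t\le T\colon\phi(t)=\bar Pt\}$, and put
\begin{displaymath}
  \Lambda=\phi(T)/\phi(t_0)\ge1.
\end{displaymath}
This is the ratio of the energy which can be delivered at all to that
which can be delivered at full power.  The proof below divides the
stored energy logarithmically between possible outcomes, as in one-way
trading~\cite{EFKT}.  Logarithmic guarantees for resource allocation
with an unknown horizon appear also in~\cite{BKK}.

\begin{theorem}
  \label{thm:log}
  Every system satisfies $\rho^*(\Sigma)\ge1/(1+\log\Lambda)$.  For
  each~$\Lambda$ this bound is best possible, even for a single store.
\end{theorem}

\begin{proof}
  Put $\rho=1/(1+\log\Lambda)$, and let $\tau(a)$ be the least~$t$ with
  $\phi(t)=a$.  Run the point~$z^{t_0}$ for time~$\rho t_0$.  Then, as
  $a$ increases from $\phi(t_0)$ to~$\phi(T)$, run $z^{\tau(a)}$ for
  time $\rho\tau(a)\,da/a$.  The total withdrawal is at most
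  $\rho(1+\log\Lambda)E=E$, so this is a plan.  For $t\le t_0$ it
  delivers at least $\rho\bar Pt=\rho\phi(t)$ by time~$t$.  On reaching
  the value~$a$ it has delivered~$\rho a$, and, since $\tau(a)/a$ is
  nondecreasing, has taken time at most $\rho\tau(a)$.  Taking
  $a=\phi(t)$ shows that it delivers at least $\rho\phi(t)$ by each
  time $t\in[t_0,T]$.  The bound now follows from~\eqref{eq:rho}.  Its
  sharpness is trivial for $\Lambda=1$, and is otherwise proved in
  Example~\ref{ex:log}.
\end{proof}

\section{Examples}
\label{sec:examples}

The first example illustrates Theorem~\ref{thm:exact}.  The other three
complete the proofs of Theorems~\ref{thm:main}--\ref{thm:log}.  We
write $V(t)=\int_0^tp$ for the energy delivered by a plan.

\begin{example}
  Two stores and the demand occupy the corners of a triangle of lines
  of equal reactance.  The line from store~$2$ to the demand carries
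  $(r_1+2r_2)/3$ and is limited to $200$~MW; the other lines do not
  bind.  The stores have rate limits of $600$ and $150$~MW and hold
  $600$ and $300$~MWh, and $T=2$ hours.  Then $\phi$ is linear on
  $[0,1]$ and on $[1,2]$, with $\phi(1)=600$ and $\phi(2)=900$.

  A plan which takes $\beta\le150$~MWh from store~$2$ in the first hour
  has $V(1)\le600-\beta$ and $V(2)\le750+\beta$.  Both bounds are
  attained by using the rates $(600-2\beta,\beta)$ in the first hour
  and $(2\beta,150)$ in the second.  Hence $\rho^*=0.9$, attained at
  $\beta=60$, and the least guaranteed excess of unserved energy is
  $75$~MWh, attained at $\beta=75$.  Under a constant demand of
  $600$~MW, any policy which always serves as much as it can has
  $\beta=0$, and serves only $5/6$ of the optimum.  Thus, in contrast
  with~\cite{CZ}, no greedy policy achieves even the guarantee of
  Theorem~\ref{thm:main}.
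\end{example}

\begin{example}
  \label{ex:sqrt}
  Given $E$ and $b>1$, let $E^{(j)}=(E_1,\dots,E_j,0,\dots,0)$.  Let
  $N$ consist of the nonnegative vectors dominated by some convex
  combination of the points $b^{-j}E^{(j)}$, $1\le j\le n$, and let
  $T=b^n$.  Then $(N,E)$ is a packing system and
  $\phi(b^k)\ge E_1+\dots+E_k$.

  Now take $n\ge2$, $a=1+\sqrt3$ and $b=a+2$, and choose~$E$ so that
  $E_1+\dots+E_k=a^k$ for each~$k$.  If a plan satisfies
  $V\ge\rho\phi$, then, for $2\le k\le n$,
  \begin{equation}
    \label{eq:k}
    \rho\le a^{-k}V(b^k)
    \le\frac1a+\int_0^{b^k}a^{-k}\sum_{i\ge k}r_i(u)\,du.
  \end{equation}
  Sum over~$k$.  Let $I_2=(0,b^2]$, and $I_m=(b^{m-1},b^m]$ for $m>2$.
  On~$I_m$ the total integrand is
  $\sum_{k\ge m}a^{-k}\sum_{i\ge k}r_i$.  At the point $b^{-j}E^{(j)}$
  this linear form vanishes if $j<m$, and otherwise equals
  $b^{-j}c_{j-m}$, where
  \begin{displaymath}
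    c_l=\sum_{i=0}^l\bigl(a^i-a^{-1}\bigr).
  \end{displaymath}
  Since $a^{l+1}-a^{-1}\le(a+1)(a^l-a^{-1})\le(a+1)c_l$, we have
  $c_{l+1}\le bc_l$.  The integrand on~$I_m$ is therefore at most
  $c_0b^{-m}$, and \eqref{eq:k} gives
  \begin{displaymath}
    (n-1)\rho\le\frac{n-1}a
    +c_0\Bigl(1+(n-2)\Bigl(1-\frac1b\Bigr)\Bigr).
  \end{displaymath}
  As $c_0=1-1/a$ and $c_0/b=1-\sqrt3/2$, it follows that
  \begin{displaymath}
    \rho^*\le\frac{\sqrt3}2+\frac{1-\sqrt3/2}{n-1},
  \end{displaymath}
  which tends to $\sqrt3/2$ as $n\to\infty$.
\end{example}

\begin{example}
  \label{ex:e}
  Define $N$ and~$T$ as in Example~\ref{ex:sqrt}, with any $b>1$ and
  with $E_i=\eta^i$ for small $\eta>0$.  Suppose that the conclusion of
  Theorem~\ref{thm:e} holds with a factor~$\kappa$ in place of~$e$.  By
  Theorem~\ref{thm:exact}, some plan for $(\kappa N,E)$ has
  $V(b^k)\ge E_1+\dots+E_k$ for every~$k$.  By time~$b^k$, store~$k$
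  has then supplied at least $E_k-\sum_{i>k}E_i$, and so
  \begin{displaymath}
    \int_0^{b^k}\frac{r_k(u)}{E_k}\,du\ge1-\frac{\eta}{1-\eta},
    \qquad1\le k\le n.
  \end{displaymath}
  Sum over~$k$.  On $(b^{m-1},b^m]$, or on $(0,b]$ when $m=1$, the
  total integrand is
  \begin{displaymath}
    \sum_{k\ge m}\frac{r_k}{E_k}
    \le\kappa\max_{j\ge m}\,(j-m+1)b^{-j}
    \le\frac{\kappa\,b^{1-m}}{e\log b}.
  \end{displaymath}
  Hence
  \begin{displaymath}
    n\Bigl(1-\frac\eta{1-\eta}\Bigr)
    \le\kappa\,\frac{b+(n-1)(b-1)}{e\log b}.
  \end{displaymath}
  Letting $n\to\infty$, then $\eta\to0$ and $b\to1$, gives
  $\kappa\ge e$.
\end{example}

\begin{example}
  \label{ex:log}
  Fix $\Lambda>1$ and $0<\alpha<1$.  Take one store with $E=1$, let
  $T=\Lambda^{1/\alpha}$, and let
  \begin{displaymath}
    K=\bigl\{(r,p)\colon0\le r\le1,\
    0\le p\le\min(r,\,r^{1-\alpha}/\Lambda)\bigr\}.
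  \end{displaymath}
  Then $t_0=1$ and $\phi(t)=t^\alpha/\Lambda$ on $[1,T]$, so that
  $\phi(T)/\phi(t_0)=\Lambda$.  Suppose that a plan satisfies
  $V\ge\rho\phi$, and let $Q(c)$ be the energy it delivers at times
  when its efficiency $p/r$ is at most~$c$.  Fix $t\in[1,T]$ and put
  $a=\phi(t)$.  The times in $[0,t]$ at which $r<\alpha/t$ contribute
  at most~$\alpha$ to $V(t)$.  At the remaining times the efficiency is
  at most $\alpha^{-\alpha}a$.  Hence
  $Q(\alpha^{-\alpha}a)\ge\rho a-\alpha$ for $1/\Lambda\le a\le1$.  By
  Fubini's theorem and the monotonicity of~$Q$,
  \begin{align*}
    1\ge\int_0^\infty r(u)\,du\ge\int_0^\infty\frac{Q(c)}{c^2}\,dc
    &\ge\alpha^\alpha\int_{1/\Lambda}^\infty
      \frac{\rho\min(a,1)-\alpha}{a^2}\,da\\
    &=\alpha^\alpha\bigl(\rho(1+\log\Lambda)-\alpha\Lambda\bigr).
  \end{align*}
  Thus $\rho^*\le(\alpha^{-\alpha}+\alpha\Lambda)/(1+\log\Lambda)$,
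  which tends to $1/(1+\log\Lambda)$ as $\alpha\to0$.
\end{example}

\end{document}
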